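# Quantum and Classical Markovian Causal Models and the Instruments That Identify Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrett, Friend, and Kissinger showed that strictly positive Markovian causal models on a three-vertex graph, quantum or classical, can be identified from any complete sets of ∘-separable instruments. Here we determine exactly which sets of instruments identify finite-dimensional Markovian models on an arbitrary directed acyclic graph. The criterion is checked one locus at a time, applies to instruments of any kind, and has versions with and without strict positivity. For strictly positive models, we also find the exact criterion when the graph is unknown. Three consequences concern projective measurements. On a known graph, quantum models are identifiable with no positivity assumption from $d+2$ generic orthonormal bases per locus of dimension $d\ge3$, and this number is optimal once the graph has an edge. With a suitable larger set of bases, the data determine the minimal graph as well, provided no mechanism is degenerate in a sense tied to the maximally mixed state. Finally, when the graph is known, in-degree and dimension are bounded, and the common-cause maps are autonomous, the same measurements estimate all $n$ mechanisms to accuracy $\varepsilon$ from $O(\varepsilon^{-2}\log n)$ runs. Throughout, the experimenter may also leave any locus untouched.

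**2012 ACM Subject Classification** Computing methodologies → Causal reasoning and diagnostics; Theory of computation → Quantum information theory

**Keywords and phrases** causal identification, causal discovery, quantum causal models, quantum instruments

## 1 Introduction

A basic fact of causal inference is that, in the absence of latent confounders, a causal graph and a strictly positive observational distribution determine the effect of every intervention [14]. This fact relies on observation that reveals the value of a variable and leaves it unchanged. Quantum measurements do not behave in that way, and neither do many classical ones. We are thus led to ask what a probing procedure must be able to do for its statistics to determine a causal model.

Barrett, Friend, and Kissinger [3] made this question precise by treating the available instruments as a parameter of the identification problem. They consider ∘-separable instruments, in which each outcome corresponds to an effect followed by a state preparation. Their main identification result [3, Proposition 28] says that if the effects and the prepared states are both informationally complete, then strictly positive Markovian models on the graph $X\to Y\to Z$, $X\to Z$ are identifiable, classically and quantumly. Friend, Kissinger, Spekkens, and Wolfe [8] showed that, subject to positivity, the same property suffices for classical Markovian models on general graphs. Other quantum identification results use projective measurements on particular confounded graphs [7], or symmetric informationally complete instruments under restrictions on the graph [15]. These results give sufficient conditions on instruments of a special form.

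The present work gives a necessary and sufficient condition, for every graph and for arbitrary instruments (Theorem 14). The effects must be informationally complete. In addition, at each locus with a child, the branches of the instruments must turn *each single incoming state* into an informationally complete set of outgoing states. Sufficiency holds for all quantum models that are Markovian in the sense of [1, 4], a larger class than the one in [3]. Necessity holds already within the smaller class.

The criterion shows that positivity, which is indispensable for classical passive observation, can be dropped for quantum projective measurements. In dimension $d\geq3$, the cost is exactly one measurement basis more than state tomography requires (Theorem 17).

Our proof keeps from [3] the idea of finding the mechanisms in causal order and cancelling those already known. There, cancellation is performed by a convolution inverse, which needs ∘-separability to isolate an effect and positivity to invert it. We use instead the fact that the unknown mechanism commutes with the known ones. The block decomposition of commuting operators, familiar from [5, 1], then reduces each step to a question about the states of one locus.

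The method also applies when the graph is not given. Quantum causal structure can be read from a fully reconstructed process [6, 9], and projective measurements are known to reveal some of it [16, 12]. Recent work characterizes compatibility with a given causal direction for two loci [10], and with chains, forks, and colliders for three qubits [2]. For any number of loci, we determine exactly which instruments identify strictly positive models on an unknown graph (Theorem 15). We also show that projective measurements single out any quantum model without degenerate mechanisms from all Markovian models on all graphs (Theorem 19).

Finally, for the quantum models of [3] on known graphs of bounded in-degree, we show that logarithmically many runs with suitable instruments suffice (Theorem 20). Such scaling is characteristic of classical shadows [11]. Their multi-time version in [17] resets and re-prepares the system after measuring it, which our procedure does not require.

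## 2 Markovian causal models

### 2.1 Processes and Choi matrices

Let $V$ be a finite set of *loci*. Each locus $v$ has a Hilbert space $\mathcal H_v$ of finite dimension $d_v\ge2$ and an algebra $\mathcal A_v$. In the quantum case $\mathcal A_v=L(\mathcal H_v)$, and in the classical case $\mathcal A_v$ consists of the diagonal matrices. A *state* is a positive element of trace one, and a *channel* is a trace-preserving completely positive map. Classical maps are extended by zero to off-diagonal matrix units, so that one calculation covers both theories.

The Choi matrix of a map $\kappa$ is $\sum_{ij}\kappa(|i\rangle\langle j|)\otimes|i\rangle\langle j|$, and $\kappa^\dagger$ denotes the Hilbert–Schmidt adjoint. We give each locus two copies $v^{\rm in},v^{\rm out}$ of $\mathcal H_v$. A map $\Phi:\mathcal A_v\to\mathcal A_v$ applied at the locus is represented on $v^{\rm in}\otimes v^{\rm out}$ by $\tau^\Phi=\sum_{ij}|j\rangle\langle i|\otimes\Phi(|i\rangle\langle j|)^T$. This operator satisfies

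$$\operatorname{tr}_{v^{\rm in}}[(r\otimes 1)\tau^\Phi]=\Phi(r)^T,\qquad \operatorname{tr}_{v^{\rm out}}\tau^\Phi=E_\Phi, \tag{1}$$

where $E_\Phi=\Phi^\dagger(1)$ is the *effect* of $\Phi$. Operators will be padded with identities without comment. An operator *acts trivially* on a system if it is such a padding on that system.

### 2.2 Mechanisms and combs

We use the Markov condition of [1, 4]. In a directed acyclic graph (DAG), $\mathrm{Pa}(v)$ and $\mathrm{An}(v)$ denote the parents and the proper ancestors of $v$. A *sink* is a vertex without children, and a set is *ancestral* if it contains the parents of its members.

▶ **Definition 1.** *Let $G$ be a DAG on $V$. A $G$-based Markovian model $M$ is a family of channels $\kappa_v:\bigotimes_{u\in\mathrm{Pa}(v)}\mathcal A_u\to\mathcal A_v$, called mechanisms, whose Choi matrices $\rho_v$ on $v^{\rm in}\otimes\mathrm{Pa}(v)^{\rm out}$ commute pairwise. Its comb is $\prod_v\rho_v$. It is strictly positive if every $\rho_v$ is positive definite.*

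Plugging a map $\Phi_v$ into each locus gives the number

$$P_M(\Phi)=\operatorname{tr}\Big[\prod_v\rho_v\ \bigotimes_v\tau^{\Phi_v}\Big]. \tag{2}$$

▶ **Example 2.** Classical Choi matrices are diagonal, so they always commute. The resulting combs are those of causal Bayesian networks, that is, of the $(\mathbf{Mat}[\mathbb R_+],\mathbf{Func}_\bullet)$-valued models of [3].

▶ **Example 3.** Call a quantum model *autonomous* if each $\mathcal H_u$ is unitarily identified with a tensor product of one factor for each outgoing edge and one discarded factor, and $\kappa_v$ reads only the factors belonging to edges into $v$. The factorizations are part of the unknown model, and factors may be one-dimensional. These are the $(\mathbf{CPM},\mathbf{Unitary}_\bullet)$-valued models of [3]. Their Choi matrices act on distinct tensor factors and hence commute. Definition 1 allows more, for instance a qubit whose value in some unknown basis is copied to two children.

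Since $\operatorname{tr}_{u^{\rm in}}\rho_u=1$, tracing the comb over all $u^{\rm in}$ with $u\ne v$ returns the padded $\rho_v$. Knowing the comb is therefore the same as knowing all the padded $\rho_v$. In particular, the comb determines the *minimal graph* of the model, which has an edge $u\to v$ exactly when $\rho_v$ acts nontrivially on $u^{\rm out}$. A model may be regarded as based on any DAG containing its minimal graph.

▶ **Lemma 4.** *If $A$ is ancestral and $\Phi_u$ is a channel for every $u\notin A$, then $P_M(\Phi)$ equals the number (2) for the restricted model $(\kappa_u)_{u\in A}$. Also, $P_M(\Phi)=0$ whenever $E_{\Phi_w}=0$ at some sink $w$.*

**Proof.** For a sink $w$, tracing over $w^{\rm in}\otimes w^{\rm out}$ in (2) replaces $\rho_w$ and $\tau^{\Phi_w}$ by $\operatorname{tr}_{w^{\rm in}}[\rho_wE_{\Phi_w}]$. This is $1$ if $\Phi_w$ is a channel and $0$ if $E_{\Phi_w}=0$. The loci outside $A$ can be removed one sink at a time. ◀

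## 3 Instruments and the identification problem

An *instrument* at $v$ is a finite family of completely positive maps $\mathcal A_v\to\mathcal A_v$, its *branches*, whose sum is a channel. Following [3], we give each locus an *accessible set* $\mathcal I_v$ of instruments, which always contains the identity instrument. Let $S_v$ be the real span of all accessible branches at $v$, and put

$$S_v^0=\{\Delta\in S_v:E_\Delta=0\}.$$

A typical element of $S_v^0$ is the difference between performing an instrument with its outcome ignored and doing nothing.

▶ **Definition 5.** *The data of $M$ are the probabilities $P_M(\Phi)$ for all choices of one accessible branch at each locus. A class of models is identifiable if any two of its members with the same data have the same comb.*

By multilinearity, the data determine $P_M$ on all of $\prod_vS_v$. Our criteria will involve three properties of an individual accessible set.

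▶ **Definition 6.** *Let $\Sigma$ be a nonempty set of states of $v$. The set $\mathcal I_v$ is*

1. *effect-complete if the effects $E_\Phi$, for $\Phi\in S_v$, span $\mathcal A_v$;*
2. *state-complete at $\Sigma$ if the operators $\Phi(r)$, for $\Phi\in S_v$ and $r\in\Sigma$, span $\mathcal A_v$;*
3. *disturbance-complete at $\Sigma$ if the operators $\Delta(r)$, for $\Delta\in S_v^0$ and $r\in\Sigma$, span the traceless part of $\mathcal A_v$.*

*Completeness at a state $r$ means completeness at $\{r\}$.*

The third property implies the second, because the identity lies in $S_v$.

▶ **Example 7.** Suppose that, apart from the identity, the accessible branches are nonzero and ∘-separable, so that $\Phi_i(r)=\operatorname{tr}(E_ir)s_i$. State-completeness at $r$ then says that $r$ and those $s_i$ with $\operatorname{tr}(E_ir)>0$ span $\mathcal A_v$. The set is *complete* in the sense of [3] when the $E_i$ span and the $s_i$ span. A complete set is thus effect-complete, and it is state-complete at every full-rank state.

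▶ **Example 8.** Let $H$ be Hermitian with $H^2=1$, and let $0<\theta\le\pi/4$. The Kraus operators $(\cos\theta\,1\pm\sin\theta\,H)/\sqrt2$ define a two-outcome quantum measurement. It is projective at $\theta=\pi/4$ and arbitrarily weak for small $\theta$. Its branches satisfy

$$\Phi_+(r)-\Phi_-(r)=\sin\theta\cos\theta\,(Hr+rH),$$

an identity used in its projective form in [12, 10]. Take a family of such measurements whose operators $H$, together with $1$, span $\mathcal A_v$. It is effect-complete. It is also state-complete at every full-rank $r$, since $X\mapsto Xr+rX$ is then invertible. For $\theta<\pi/4$, none of its branches is ∘-separable.

▶ **Example 9.** Consider the instrument that reads a classical bit and resets it to $0$. It is ∘-separable, but it prepares only one state and so is not complete in the sense of [3]. Together with the identity, it is nevertheless effect-complete, and it is disturbance-complete at every full-rank $r$, because $|0\rangle\langle0|-r\neq0$.

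## 4 Commuting mechanisms and their sectors

This section develops our replacement for the convolution inverse. Fix a Markovian model and an ancestral set $A$. Let $\mathcal C_A$ consist of the elements of $\bigotimes_{u\in A}\mathcal A_u$, acting on $A^{\rm out}$, that commute with $\rho_u$ for all $u\in A$. For any operator $N$ on $A^{\rm out}$, write

$$\langle N\rangle_{\Phi_A}=\operatorname{tr}\Big[\Big(\prod_{u\in A}\rho_u\Big)N\bigotimes_{u\in A}\tau^{\Phi_u}\Big].$$

The data supply numbers of this kind. Put $\rho_v[E]=\operatorname{tr}_{v^{\rm in}}[\rho_vE]=\kappa_v^\dagger(E)^T$ and take $A=\mathrm{An}(v)$. For $u\ne v$, the matrix $\rho_u$ commutes with $\rho_v$ and acts trivially on $v^{\rm in}$, so $\rho_v[E]\in\mathcal C_A$. With identities at all loci outside $A\cup\{v\}$, Lemma 4 gives

$$P_M(\Phi_A,\Phi_v,\mathrm{id})=\big\langle\rho_v[E_{\Phi_v}]\big\rangle_{\Phi_A}. \tag{3}$$

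We recover an operator from such numbers by removing one locus at a time. For any ancestral $A$ and any $w\in A$ with no child in $A$, define $T_w^\Phi N=\operatorname{tr}_{w^{\rm in}w^{\rm out}}[\rho_wN\tau^\Phi]$. For $u\in A\setminus\{w\}$, the matrix $\rho_u$ acts trivially on the traced systems. If $N\in\mathcal C_A$, it also commutes with all three factors. Hence, for $N\in\mathcal C_A$,

$$T_w^{\Phi_w}N\in\mathcal C_{A\setminus\{w\}},\qquad\langle N\rangle_{\Phi_A}=\langle T_w^{\Phi_w}N\rangle_{\Phi_{A\setminus\{w\}}}. \tag{4}$$

Whether this step loses information depends on the states that can arrive at $w$.

▶ **Definition 10.** *Let $\Pi_1,\dots,\Pi_l$ be the minimal central projections of the $*$-algebra generated by $\kappa_w^\dagger(\mathcal A_w)$. The sectors of $w$ are the sets*

$$\Sigma_j=\{\kappa_w(s):s\text{ is a state supported on }\Pi_j\}.$$

Adding parents that the mechanism ignores does not change the sectors. Classically, each sector consists of one column of the stochastic matrix $\kappa_w$. In a strictly positive model, all states in a sector have full rank.

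▶ **Lemma 11.** *Let $A$ be ancestral, let $w\in A$ have no child in $A$, and let $N\in\mathcal C_A$.*

*(a) If $\mathcal I_w$ is state-complete at every sector of $w$, and $T_w^\Phi N=0$ for all $\Phi\in S_w$, then $N=0$.*

*(b) If $\mathcal I_w$ is disturbance-complete at every sector of $w$, and $T_w^\Delta N=0$ for all $\Delta\in S_w^0$, then $N$ acts trivially on $w^{\rm out}$.*

The proof is in Appendix A. Iterating part (a) gives the statement we need.

▶ **Lemma 12.** *Let $A$ be ancestral, and let $\mathcal I_u$ be state-complete at every sector of $u$ for each $u\in A$. If $N\in\mathcal C_A$ and $\langle N\rangle_{\Phi_A}=0$ for all $\Phi_A\in\prod_{u\in A}S_u$, then $N=0$.*

**Proof.** We use induction on $|A|$. For empty $A$, the operator $N$ is the number $\langle N\rangle$. Otherwise, choose $w\in A$ with no child in $A$. By (4) and the induction hypothesis, $T_w^\Phi N=0$ for all $\Phi\in S_w$. Lemma 11(a) now applies. ◀

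## 5 Identification

### 5.1 Known graphs

The obvious way to extend the hypothesis of [3] to general instruments is to require that the effects span and that the possible outputs span. This does not suffice.

▶ **Example 13.** The nonnegative matrices

$$\Phi_0=\frac14\begin{bmatrix}2&0\\1&1\end{bmatrix},\qquad\Phi_1=\frac14\begin{bmatrix}1&1\\0&2\end{bmatrix}$$

form an instrument on a bit. Their effects $(3/4,1/4)$ and $(1/4,3/4)$ span, and each branch is invertible. However, both branches send the uniform distribution to half of itself. Suppose this instrument and the identity are the only ones accessible at a uniformly distributed root $X$ of $X\to Y$. Then the data reveal only the average of the two columns of $\kappa_Y$.

Our main theorem says that this obstruction and the failure of effect-completeness are the only ones.

▶ **Theorem 14.** *Let $G$ be any DAG on $V$, in either the classical or the quantum case.*

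*(a) The $G$-based Markovian models are identifiable if and only if every $\mathcal I_v$ is effect-complete and, for each $v$ with a child, $\mathcal I_v$ is state-complete at every state.*

*(b) The strictly positive $G$-based Markovian models are identifiable if and only if every $\mathcal I_v$ is effect-complete and, for each $v$ with a child, $\mathcal I_v$ is state-complete at every full-rank state.*

*In the quantum case, both equivalences also hold for autonomous models.*

By Example 7, part (b) contains Proposition 28 of [3] and extends it to all graphs. It also shows that the weak measurements of Example 8 and the destructive readout of Example 9 identify strictly positive models. The proof, in Appendix A, is constructive. Once the ancestors of $v$ have been treated, $\rho_v$ is the unique solution of a linear system, consisting of (3) and the equations $[\rho_v,\rho_u]=0$ for $u\in\mathrm{An}(v)$.

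### 5.2 Unknown graphs

Perfect passive observation has $S_v^0=0$, and it cannot distinguish $X\to Y$ from $Y\to X$. A disturbance, on the other hand, propagates only from causes to their effects. The next theorem states how much disturbance is needed to dispense with the graph.

▶ **Theorem 15.** *Let $|V|\ge2$, in either the classical or the quantum case. The class of strictly positive Markovian models based on arbitrary DAGs on $V$ is identifiable if and only if*

*(i) every $\mathcal I_v$ is effect-complete, and is state-complete at every full-rank state; and*

*(ii) for all loci $v$ with at most one exception, $\mathcal I_v$ is disturbance-complete at every full-rank state.*

*In the quantum case, the equivalence also holds for autonomous models.*

Under these conditions the data determine the minimal graph, with no faithfulness assumption and no knowledge of the causal order.

The proofs also give guarantees for individual models. These apply even if the instruments fail the conditions above, and they put no positivity restriction on the competing models.

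▶ **Proposition 16.** *Let $M$ be a $G$-based Markovian model, and let every $\mathcal I_v$ be effect-complete.*

*(a) Suppose that for each $v$ with a child, $\mathcal I_v$ is state-complete at every sector of $v$ in $M$. Then every $G$-based Markovian model with the same data as $M$ has the same comb.*

*(b) Suppose that for each $v$, $\mathcal I_v$ is disturbance-complete at every sector of $v$ in $M$. Then every Markovian model on any DAG with the same data as $M$ has the same comb.*

## 6 Identification from projective measurements

An orthonormal basis $\{b_i\}$ defines an *ONB measurement*, with branches $r\mapsto\langle b_i|r|b_i\rangle\,|b_i\rangle\langle b_i|$. Its classical counterpart, perfect passive observation, fails the condition of Theorem 14(a): if a value never occurs, its consequences are never seen. In quantum theory, measurements in other bases can make up for the outcomes that never occur. Define

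$$m(2)=3,\qquad m(d)=d+2\quad\text{for }d\ge3.$$

▶ **Theorem 17.** *Let $G$ have at least one edge. Let every locus be quantum of dimension $d$, with an accessible set consisting of the identity and $m$ ONB measurements. If $m\ge m(d)$, then the $G$-based Markovian models are identifiable for Haar-almost every choice of bases. If $m<m(d)$, then for no choice of bases are even the autonomous ones identifiable. For strictly positive models, both statements hold with $d+1$ in place of $m(d)$.*

No supply of ONB measurements satisfies condition (ii) of Theorem 15, because all their branches, and the identity, obey $\Phi(1)=E_\Phi$. For instance, a maximally mixed root $u$ joined to $v$ by an identity channel has $P(\Phi_u,\Phi_v)=\operatorname{tr}(E_{\Phi_u}E_{\Phi_v})/d$, and so does the reversed model. Ambiguities of this sort are studied in [15, 10]. We show that every ambiguity requires a mechanism of the following special kind.

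▶ **Definition 18.** *A quantum mechanism $\kappa_v$ is degenerate if the operators $\kappa_v^\dagger(E)$, for traceless $E$, annihilate a common nonzero vector. An accessible set consisting of the identity and some ONB measurements is exhaustive if $S_v$ contains the branches of all ONB measurements.*

Finite exhaustive sets exist, since the space of maps is finite-dimensional. A degenerate mechanism sends some pure state to the maximally mixed state, and a root is degenerate exactly when it is maximally mixed. Merely having the maximally mixed state as a possible output does not imply degeneracy. For example, a unitary followed by a partial trace is never degenerate, because its adjoint sends invertible traceless operators to invertible operators.

▶ **Theorem 19.** *Let all accessible sets be exhaustive, and let $M$ be a quantum Markovian model with no degenerate mechanism. Then every Markovian model on any DAG with the same data as $M$ has the same comb, and hence the same minimal graph.*

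Both theorems are proved in Appendix B.

## 7 Identification from finitely many runs

Equation (3) involves all ancestors of $v$, so the procedure given so far may use exponentially many probabilities. For autonomous models this can be avoided when $S_v$ contains the completely depolarizing channel $\mathrm{Dep}(r)=\operatorname{tr}(r)1/d_v$. That channel need not be accessible itself, since we only simulate it by reweighting recorded outcomes.

In a *randomized run*, each locus independently receives a uniformly random instrument from its finite accessible set, and the choices and outcomes are recorded. A *type* is a dimension together with a finite accessible set. Norms are operator norms.

▶ **Theorem 20.** *Fix $k$ and a finite list of quantum types. Suppose each type is effect-complete, is state-complete at every state, and has $\mathrm{Dep}$ in the span of its branches. Then there is a constant $C$ with the following property. For every known DAG $G$ of in-degree at most $k$ on $n$ loci of these types, and all $\varepsilon,\delta\in(0,1)$, there is an estimator using*

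$$\big\lceil C\,\varepsilon^{-2}\log(2n/\delta)\big\rceil$$

*independent randomized runs such that, for every autonomous $G$-based model, $\max_v\|\hat\rho_v-\rho_v\|\le\varepsilon$ with probability at least $1-\delta$. For $\delta=1/3$, small $\varepsilon$, and large $n$, every such estimator needs $\Omega(\varepsilon^{-2}\log n)$ runs, whatever instruments it uses.*

▶ **Example 21.** Finite exhaustive sets satisfy these hypotheses. The two completeness properties follow from Theorems 14 and 17. Moreover, if $\Lambda_b$ denotes the sum of the branches of the measurement in basis $b$, then the Haar average of $\Lambda_b$ is $(\mathrm{id}+d\,\mathrm{Dep})/(d+1)$. The same identity is used in the opposite direction for circuit cutting in [13].

For a locus made of several qubits, it is also enough to allow each qubit to be measured in a Pauli basis or left alone. The effects span. On one qubit, $\mathrm{Dep}=(\Lambda_X+\Lambda_Y+\Lambda_Z-\mathrm{id})/2$, and tensor products give $\mathrm{Dep}$ on the whole locus. For state-completeness, note that any state gives positive probability to at least five of the six Pauli eigenprojectors on the first qubit, and any five of them span. Conditioning on each of these outcomes and using induction on the number of qubits proves the claim.

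The proof of Theorem 20 is in Appendix C.

## 8 Conclusion

We have shown that, on a known graph, identifiability of classical or quantum Markovian models is equivalent to two conditions on the instruments at individual loci. For strictly positive models on an unknown graph, the conditions are needed at every locus, together with a third one, on disturbance, at all loci but one. For quantum projective measurements, these criteria lead to identification without positivity, recovery of the graph when no mechanism is degenerate, and logarithmic sample complexity for autonomous models on known graphs of bounded in-degree and dimension.

We have not found an exact criterion for unknown graphs without positivity. Nor do we know whether Theorem 20, whose constant comes from a compactness argument, extends to all the models of Definition 1.

## A Identifiability proofs

**Proof of Lemma 11.** Let $\mathcal K=(A\setminus\{w\})^{\rm out}$. Choose a Hermitian orthonormal basis $F_0,F_1,\dots$ of $\mathcal A_w$ with $F_0$ proportional to $1$, so that the other $F_b$ are traceless. On $w^{\rm in}\otimes\mathcal K\otimes w^{\rm out}$, expand

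$$\rho_w=\sum_aF_a\otimes R_a\otimes1,\qquad N=\sum_b1\otimes N_b\otimes F_b.$$

Here the $R_a=\kappa_w^\dagger(F_a)^T$ are Hermitian. Since

$$0=[\rho_w,N]=\sum_{a,b}F_a\otimes[R_a,N_b]\otimes F_b,$$

every $N_b$ commutes with the unital $*$-algebra $\mathcal R$ generated by the $R_a$. By the structure theorem for finite-dimensional $*$-algebras, there is a decomposition $\mathcal K=\bigoplus_j\mathcal K_j\otimes\mathcal K_j'$ in which $\mathcal R=\bigoplus_jL(\mathcal K_j)\otimes1$. Consequently

$$R_a=\bigoplus_jR_{a,j}\otimes1,\qquad N_b=\bigoplus_j1\otimes N_{b,j}.$$

Up to padding, $\mathcal R$ is the transpose of the algebra in Definition 10. Also $\kappa_w(s)=\sum_a\operatorname{tr}(R_as^T)F_a$. The sectors of $w$ are therefore

$$\Sigma_j=\Big\{\sum_a\operatorname{tr}(R_{a,j}\,\omega)F_a:\omega\text{ is a state on }\mathcal K_j\Big\}.$$

By (1), the $j$th block of $T_w^\Phi N$ is

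$$\sum_{a,b}\operatorname{tr}\big[F_b\Phi(F_a)^T\big]\,R_{a,j}\otimes N_{b,j}.$$

Suppose this vanishes. Applying $\operatorname{tr}(\,\cdot\,\omega)$ to the first tensor factor gives

$$\sum_b\operatorname{tr}[F_bX^T]\,N_{b,j}=0 \tag{5}$$

for $X=\Phi(r)$ and every $r\in\Sigma_j$. Equation (5) is linear in $X$.

In case (a), it therefore holds for all $X\in\mathcal A_w$. Taking $X=F_b^T$ gives $N_{b,j}=0$ for all $b$ and $j$, so $N=0$. In case (b), it holds for all traceless $X$. This gives $N_{b,j}=0$ for all $b\ne0$ and all $j$, so $N=1\otimes N_0\otimes F_0$. ◀

**Proof of Proposition 16(a).** Let $M'$ be $G$-based, with Choi matrices $\rho'_v$ and the same data as $M$. We proceed along a topological order. Suppose $\rho_u=\rho_u'$ for all $u\in A=\mathrm{An}(v)$. The space $\mathcal C_A$ and the functionals $\langle\,\cdot\,\rangle_{\Phi_A}$ are then the same for the two models. For each accessible effect $E$ at $v$, the operator

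$$N=\rho_v[E]-\rho_v'[E]$$

lies in $\mathcal C_A$, and (3) gives $\langle N\rangle_{\Phi_A}=0$ for all $\Phi_A\in\prod_{u\in A}S_u$. Every member of $A$ has a child, so Lemma 12 applies and $N=0$. The effects $E$ span $\mathcal A_v$, whence $\rho_v=\rho'_v$. ◀

**Proof of Theorem 14.** Sufficiency follows from Proposition 16(a). Indeed, every sector is nonempty, and in a strictly positive model it consists of full-rank states.

For necessity, we construct pairs of models in which every mechanism not otherwise specified ignores its inputs and prepares the maximally mixed state. The number $t>0$ is taken small enough that the perturbed Choi matrices are positive definite.

Suppose $\mathcal I_v$ is not effect-complete. Then some nonzero Hermitian $D\in\mathcal A_v$ satisfies $\operatorname{tr}\Phi(D)=0$ for all $\Phi\in S_v$. Taking $\Phi=\mathrm{id}$ shows that $D$ is traceless. The two models in which $\kappa_v$ prepares $1/d_v\pm tD$ are strictly positive and have the same data, but their combs differ.

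Suppose next that $v$ has a child $w$, and that $\mathcal I_v$ is not state-complete at $r$. Choose a nonzero Hermitian $K\in\mathcal A_v$ with $\operatorname{tr}[K\Phi(r)]=0$ for all $\Phi\in S_v$. Choose also a nonzero traceless Hermitian $D\in\mathcal A_w$. Let $\kappa_v$ prepare $r$, and set

$$\rho_w^\pm=\frac1{d_w}\,1\otimes1\pm t\,D\otimes K^T\quad\text{on }w^{\rm in}\otimes v^{\rm out}.$$

These are Choi matrices of channels, and they give different combs. By (1), the contribution of the second term to (2) contains the factor $\operatorname{tr}[K\Phi_v(r)]=0$. The data therefore agree. If $r$ has full rank, both models are strictly positive.

In each of these models, at most one edge carries information, and that edge may receive the whole output of its source. The models are thus Markovian and, in the quantum case, autonomous. ◀

For unknown graphs, we need a way to recognize sinks from the data. In the rest of this appendix, graph terminology refers to minimal graphs.

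▶ **Lemma 22.** *Let $M$ be a Markovian model such that every $\mathcal I_u$ is effect-complete and is state-complete at every sector of $u$. Let $\mathcal I_v$ be disturbance-complete at every sector of $v$. If $v$ is a sink of some Markovian model with the same data as $M$, then $v$ is a sink of $M$.*

**Proof.** Applying Lemma 4 to the other model shows that $P_M(\Phi)=0$ for all $\Phi\in\prod_uS_u$ with $\Phi_v\in S_v^0$.

Suppose $v$ has a child in $M$. Let $w$ be its first child in some topological order, and put $A=\mathrm{An}(w)$. Then $v\in A$, and $v$ has no child in $A$. For an accessible effect $E$ at $w$, put $N=\rho_w[E]\in\mathcal C_A$. By (3) and (4),

$$\langle T_v^\Delta N\rangle_{\Phi_{A\setminus\{v\}}}=0$$

for all $\Delta\in S_v^0$ and all $\Phi_u\in S_u$. Lemma 12, applied to $A\setminus\{v\}$, gives $T_v^\Delta N=0$. By Lemma 11(b), $N$ acts trivially on $v^{\rm out}$. Since the effects $E$ span, $\rho_w$ acts trivially on $v^{\rm out}$ as well. This contradicts the choice of $w$ as a child of $v$. ◀

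**Proof of Proposition 16(b) and of sufficiency in Theorem 15.** Let $M$ and $M'$ have the same data. We show by induction on $|V|$ that their combs agree, the case of no loci being trivial.

First we find a common sink. Choose a sink $v$ of $M$ and a sink $v'$ of $M'$. In the setting of Proposition 16(b), Lemma 22 shows that $v'$ is also a sink of $M$.

In the setting of Theorem 15, all sectors of both models consist of full-rank states. If $v'$ is not the exceptional locus, Lemma 22 shows that it is a sink of $M$. If $v$ is not the exceptional locus, the same lemma with the models interchanged shows that $v$ is a sink of $M'$. In the remaining case both are the exceptional locus, so $v=v'$.

Let $z$ be a common sink. By Lemma 4, the restrictions of $M$ and $M'$ to $V\setminus\{z\}$ have the same data. They inherit the hypotheses, so by induction their combs agree. Take their common minimal graph and add an edge from every locus to $z$. Both $M$ and $M'$ are based on the resulting DAG, and Proposition 16(a) completes the proof. ◀

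**Proof of necessity in Theorem 15.** Since $|V|\ge2$, each locus has a child in some DAG. Condition (i) thus follows from Theorem 14(b).

Assume (i), and suppose that disturbance-completeness fails at two distinct loci $u,v$, at full-rank states $r_u,r_v$. There is then a non-scalar Hermitian $K_u\in\mathcal A_u$ with $\operatorname{tr}[K_u\Delta(r_u)]=0$ for all $\Delta\in S_u^0$. Each $\Delta(r_u)$ is traceless, so after subtracting a multiple of $1$ we may also assume $\operatorname{tr}(K_ur_u)=0$.

The real linear functional $\Phi\mapsto\operatorname{tr}[K_u\Phi(r_u)]$ on $S_u$ vanishes on the kernel of $\Phi\mapsto E_\Phi$. Hence there is a Hermitian $D_u\in\mathcal A_u$ with

$$\operatorname{tr}[K_u\Phi(r_u)]=\operatorname{tr}(E_\Phi D_u)\qquad\text{for all }\Phi\in S_u. \tag{6}$$

Taking $\Phi=\mathrm{id}$ gives $\operatorname{tr}D_u=0$. State-completeness at $r_u$ and $K_u\ne0$ give $D_u\neq0$. Construct $K_v$ and $D_v$ in the same way.

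Let $M$ prepare $r_u$ at $u$, and let it have

$$\rho_v=r_v\otimes1+t\,D_v\otimes K_u^T\quad\text{on }v^{\rm in}\otimes u^{\rm out}.$$

All other loci are isolated and maximally mixed. Define $M'$ by interchanging $u$ and $v$, with the same $t$. For small $t>0$, both models are strictly positive and, in the quantum case, autonomous. By (6), the factor of $P_M(\Phi)$ belonging to $u$ and $v$ is

$$\operatorname{tr}(E_{\Phi_u}r_u)\operatorname{tr}(E_{\Phi_v}r_v)+t\operatorname{tr}(E_{\Phi_u}D_u)\operatorname{tr}(E_{\Phi_v}D_v).$$

This expression is symmetric in $u$ and $v$, so $M$ and $M'$ have the same data. Their minimal graphs have the single edges $u\to v$ and $v\to u$ respectively, so their combs differ. ◀

## B Orthonormal bases

▶ **Lemma 23.** *Let $\mathcal W$ be a real space of traceless Hermitian operators on $\mathbb C^d$, of dimension $c\le d-1$. There are orthonormal vectors $b_1,\dots,b_c$ such that $K\mapsto(\langle b_i|K|b_i\rangle)_{i\le c}$ is injective on $\mathcal W$.*

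**Proof.** We use induction on $c$, the case $c=0$ being trivial. For $c\ge1$, we seek a unit vector $b$ such that

1. $\langle b|K|b\rangle\ne0$ for some $K\in\mathcal W$; and
2. no nonzero $K\in\mathcal W$ has the form $|b\rangle\langle y|+|y\rangle\langle b|$ with $y\perp b$.

The first condition holds on a nonempty open subset of the projective space of $\mathbb C^d$, which has real dimension $2(d-1)$.

A nonzero $K$ of the form in the second condition has rank two and nonzero eigenvalues $\pm\|y\|$. Moreover, $b$ lies in its range and satisfies $\langle b|K|b\rangle=0$. For $K$ fixed up to scale, this confines the line through $b$ to a circle. The lines violating the second condition thus form a semialgebraic set of dimension at most $(c-1)+1<2(d-1)$. A suitable $b$ therefore exists.

The space $\{K\in\mathcal W:\langle b|K|b\rangle=0\}$ has dimension $c-1$. Its elements have traceless compressions to $b^\perp$, and compression is injective on it by the second condition. Put $b_1=b$, and obtain $b_2,\dots,b_c$ by applying the induction hypothesis in $b^\perp$. ◀

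We use the lemma as follows. Let $U$ be a real space of Hermitian operators containing $1$, and let $q\le d-1$. Then there are $q$ orthonormal vectors whose projectors, together with $U$, span a space of dimension $\min(\dim U+q,d^2)$. To see this, apply the lemma to a subspace of $U^\perp$ of dimension $\min(q,\dim U^\perp)$, and add further orthonormal vectors if necessary.

**Proof of Theorem 17.** By Theorem 14, it is enough to decide when $m$ bases at one locus have the required completeness properties. Observe that

$$m\ge m(d)\iff2+(m-1)(d-1)\ge d^2. \tag{7}$$

For necessity, let $r$ be the projector onto a vector of the first basis. The identity and the first measurement produce only multiples of $r$. The projectors of each other basis sum to $1$, so together the other bases span a space of dimension at most $1+(m-1)(d-1)$. State-completeness at $r$ therefore forces (7).

For sufficiency, assume (7), and consider the following conditions on the $md$ basis vectors.

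1. Any $d$ of them are linearly independent.
2. After any $d-1$ of them are deleted, the projectors onto the others span $L(\mathbb C^d)$.

A vector has probability zero in a state $r$ exactly when it lies in $\ker r$. Under the first condition, at most $d-1$ vectors do so. The second condition then gives state-completeness at $r$, as well as effect-completeness.

Each condition is a finite conjunction, indexed by sets of positions. Each member of the conjunction says that a certain real-analytic function on the connected manifold $U(d)^m$ does not vanish, namely a sum of squared moduli of minors. Such a statement holds almost everywhere as soon as it holds at one point. We may therefore choose the bases separately for each set of positions.

For the first condition, put the $d$ standard basis vectors in the given positions and complete the bases arbitrarily.

For the second, suppose $z_j$ positions are deleted from basis $j$, where $\sum_jz_j=d-1$. Since $m>d-1$, some basis is intact, and its projectors span a $d$-dimensional space containing $1$. Treat the other bases in turn. Basis $j$ has at least $q_j=d-1-\max(z_j-1,0)$ surviving positions. By the consequence of Lemma 23, we can fill these so as to increase the dimension of the span by $q_j$, or until it reaches $d^2$. We then complete that basis arbitrarily. As $\sum_j\max(z_j-1,0)\le d-2$, the total available is at least

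$$d+(m-1)(d-1)-(d-2)\ge d^2.$$

The span therefore becomes full.

For strictly positive models, Example 7 shows that the criterion reduces to the projectors spanning. This requires $1+m(d-1)\ge d^2$, that is, $m\ge d+1$. The construction above with no deletions shows that almost every choice of that many bases works. ◀

▶ **Lemma 24.** *An exhaustive set is disturbance-complete at every state $r\ne1/d$.*

**Proof.** Let $K$ be Hermitian and orthogonal to $\Delta(r)$ for all $\Delta\in S_v^0$. We must show that $K$ is scalar. Since $\Lambda_b-\mathrm{id}\in S_v^0$, the number $\sum_i\langle b_i|K|b_i\rangle\langle b_i|r|b_i\rangle$ is the same for all orthonormal bases $b$.

Fix a two-dimensional subspace $L$ and an orthonormal basis of $L^\perp$. Write the compressions of $K$ and $r$ to $L$ in terms of Pauli matrices, as $k_01+\mathbf k\cdot\boldsymbol\sigma$ and $q_01+\mathbf q\cdot\boldsymbol\sigma$. The basis of $L$ with Bloch vectors $\pm\mathbf n$ contributes

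$$2k_0q_0+2(\mathbf k\cdot\mathbf n)(\mathbf q\cdot\mathbf n)$$

to the sum. Hence $(\mathbf k\cdot\mathbf n)(\mathbf q\cdot\mathbf n)$ is constant on the unit sphere. Taking $\mathbf n\perp\mathbf k$ shows that the constant is zero, so $\mathbf k=0$ or $\mathbf q=0$.

Since $r$ is not scalar, $\mathbf q\ne0$ for some $L$. The function $|\mathbf q|^2$ is real-analytic on the connected Grassmannian, so $\mathbf q\neq0$ for a dense set of $L$. By continuity, $K$ has a scalar compression to every $L$. It therefore cannot have two distinct eigenvalues. ◀

**Proof of Theorem 19.** Suppose a sector of $v$, with central projection $\Pi$, contains only the maximally mixed state. For traceless $E$, we then have $\operatorname{tr}[\kappa_v^\dagger(E)s]=0$ for all states $s$ supported on $\Pi$. Thus $\Pi\kappa_v^\dagger(E)\Pi=0$. Since $\Pi$ is central, $\kappa_v^\dagger(E)\Pi=0$, and $\kappa_v$ is degenerate.

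Every sector of $M$ therefore contains a state other than the maximally mixed one. Exhaustive sets are effect-complete, so Lemma 24 and Proposition 16(b) give the result. ◀

## C Stability and estimation

Sectors need not vary continuously with the model. To obtain a uniform bound, we treat commutation as a further linear constraint, which is allowed to hold approximately.

▶ **Lemma 25.** *Fix a DAG $G$ and finite accessible sets satisfying the conditions of Theorem 14(a). There is a constant $C_0$ such that all $G$-based Markovian models $M,M'$ satisfy*

$$\max_v\|\rho_v-\rho_v'\|\le C_0\max_\Phi|P_M(\Phi)-P_{M'}(\Phi)|,$$

*where $\Phi$ ranges over tuples of accessible branches.*

**Proof.** Let $\eta$ be the maximum on the right. Fix $v$ and put $A=\mathrm{An}(v)$. For arbitrary $N\in\bigotimes_{u\in A}\mathcal A_u$ acting on $A^{\rm out}$, define

$$q_M(N)=\max_{\Phi_A}|\langle N\rangle_{\Phi_A}|+\sum_{u\in A}\|[N,\rho_u]\|,$$

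where the bracket is computed in $M$ and $\Phi_A$ ranges over tuples of accessible branches. By Lemma 12, $q_M(N)=0$ only if $N=0$. The function $q_M(N)$ is jointly continuous in $M$ and $N$, and the set of $G$-based Markovian models is compact. Hence there is $c>0$ with $q_M(N)\ge c\|N\|$ for all $M$ and $N$.

Let $E$ be the effect of an accessible branch $\Phi_v$, and take $N=\rho_v[E]-\rho_v'[E]$. Commutation within each model gives

$$[N,\rho_u]=\big[\rho_v'[E],\,\rho_u'-\rho_u\big].$$

Equation (3), used in both models, gives

$$\langle N\rangle_{\Phi_A}=(P_M-P_{M'})(\Phi_A,\Phi_v,\mathrm{id})+\operatorname{tr}\Big[\Big(\prod_{u\in A}\rho_u'-\prod_{u\in A}\rho_u\Big)\rho_v'[E]\bigotimes_{u\in A}\tau^{\Phi_u}\Big].$$

All the operators involved are uniformly bounded. It follows that

$$\|N\|\le C_1\Big(\eta+\sum_{u\in A}\|\rho_u-\rho_u'\|\Big),$$

with $C_1$ independent of $M$ and $M'$. By effect-completeness, $\|\rho_v-\rho_v'\|$ obeys a bound of the same form. Induction along a topological order finishes the proof. ◀

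**Proof of Theorem 20.** Throughout, constants depend only on $k$ and the list of types. Fix $v$, and put

$$F=\mathrm{Pa}(v)\cup\{v\},\qquad B=\Big(\bigcup_{u\in F}\mathrm{Pa}(u)\Big)\setminus F.$$

Then $|F\cup B|\le1+k+k^2$.

We first isolate a model on $F$. For each $u\in V$, let $\tilde\rho_u$ be the normalized partial trace of $\rho_u$ over $B^{\rm out}$. This is the Choi matrix of the channel obtained from $\kappa_u$ by supplying maximally mixed states in place of its parents in $B$. These channels form an autonomous model on the graph obtained from $G$ by deleting the edges out of $B$. The set $F$ is ancestral in that graph. Let $\tilde M$ be the restriction of this model to $F$. Note that $\tilde\rho_v=\rho_v$, since $\mathrm{Pa}(v)\subseteq F$.

Now place $\mathrm{Dep}$ at each locus of $B$, and arbitrary channels at the loci outside $F\cup B$. As $\tau^{\mathrm{Dep}}=1\otimes1/d$, formula (2) takes the normalized partial trace of $\prod_u\rho_u$ over $B^{\rm out}$. The $\rho_u$ act on distinct tensor factors by autonomy, so this partial trace equals $\prod_u\tilde\rho_u$. Lemma 4 then gives

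$$P_M(\Phi_F,\mathrm{Dep}_B,\text{channels elsewhere})=P_{\tilde M}(\Phi_F). \tag{8}$$

Next we estimate the right-hand side. Regard each branch as labeled by its instrument and outcome. For each type, fix a real expansion $\mathrm{Dep}=\sum_\beta c_\beta\beta$ over its branches. Let $\beta_u$ be the branch realized at $u$ in a randomized run. For a tuple $\Phi_F$ of accessible branches, define

$$Y_{\Phi_F}=\prod_{u\in F}|\mathcal I_u|\,\mathbf 1[\beta_u=\Phi_u]\ \prod_{u\in B}|\mathcal I_u|\,c_{\beta_u}.$$

Averaging over choices and outcomes outside $F\cup B$ places a channel at each of those loci. By multilinearity and (8), the mean of $Y_{\Phi_F}$ is therefore $P_{\tilde M}(\Phi_F)$.

Each $|Y_{\Phi_F}|$ is bounded by a constant, and there are $O(n)$ pairs $(v,\Phi_F)$. By Hoeffding's inequality and a union bound, $O(\eta^{-2}\log(2n/\delta))$ runs put all the empirical means within $\eta$ of their expectations, with probability at least $1-\delta$.

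For each $v$, choose a Markovian model on the induced graph $G[F]$ that minimizes the largest deviation of its data from these empirical means. A minimizer exists by compactness. Let $\hat\rho_v$ be its Choi matrix at $v$. On the event just described, the data of this model are within $2\eta$ of those of $\tilde M$, so Lemma 25 gives $\|\hat\rho_v-\rho_v\|\le2C_0\eta$. There are only finitely many typed DAGs on at most $k+1$ vertices, so a single $C_0$ serves for every $v$ and every $G$. Taking $\eta=\varepsilon/(2C_0)$ proves the upper bound.

For the lower bound, let $d$ be the largest dimension in the list, and let $\varepsilon\le1/(6d)$. Let $M_v$ be the model whose mechanisms all ignore their inputs and prepare maximally mixed states, except that $\kappa_v$ prepares

$$r_v=1/d_v+3\varepsilon\big(|1\rangle\langle1|-|2\rangle\langle2|\big).$$

These $n$ models are autonomous and $G$-based, and estimates accurate to $\varepsilon$ reveal which of them is present. Whatever instruments are used, the record of $T$ runs is the outcome of a measurement on $T$ copies of the product of the prepared states. By monotonicity of relative entropy, its divergence from the record of the model with all states maximally mixed is at most

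$$T\,D(r_v\,\|\,1/d_v)\le T\,d_v\operatorname{tr}\big[(r_v-1/d_v)^2\big]\le18\,Td\,\varepsilon^2.$$

This also bounds the mutual information between a uniformly random $v$ and the record. By Fano's inequality, success with probability $2/3$ requires $18\,Td\,\varepsilon^2\ge\frac23\log n-\log2$. ◀
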